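\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\mbox{$\Box$}}

\title{Scoring Bayesian Networks:\\ A Derivation One Column at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Heckerman and Geiger that expresses the Bayesian score of any network structure through the marginal likelihoods of one complete structure. We add the columns of the database one at a time, and use a single identity twice. The proof needs no lemmas, no posterior distributions, and no priors for subsets of the variables. We also show, without arc reversals, that equivalent structures receive the same likelihood.
\end{abstract}

\section{Introduction} \label{sec:intro}

Heckerman and Geiger (1995, Theorem 6) showed that their scores for discrete and Gaussian networks are instances of one formula, the Be metric. Their proof goes through the database case by case. Because each case updates the parameters, the proof needs three lemmas: updating preserves parameter independence, updating preserves parameter modularity, and predictions for an initial set of variables ignore the data on the others. Geiger and Heckerman (2002, Theorem 2) follow the same plan.

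The shortest derivation we know is that of Grzegorczyk (2026, Appendix B), for a weighted Gaussian model. It avoids updating by integrating with all cases present, which splits the score into local terms. To identify these terms, it introduces a complete model on each subset of the variables, appeals to the consistency of the induced normal--Wishart priors across subsets, and factors the integral again within the smaller models.

In this paper, we dispense with both the updating and the smaller models. We compute the density of the first $i$ columns of the database under an arbitrary structure. For the structure being scored, this computation splits the score into local terms. For a complete structure, the same computation says what the terms are. No property of a particular family of distributions enters, and so the theorem follows in its full generality.

The ingredients are not new. Integrating the parameters node by node goes back at least to Cooper and Herskovits (1992), and is textbook material (Koller and Friedman, 2009, Chapter 18). Spiegelhalter and Lauritzen (1990) treat parameters as nodes of the network. Dawid and Lauritzen (1993) show, for decomposable graphs, that the data remain Markov when suitably independent parameters are integrated out. The comparison with a complete structure that lists a node's parents first is due to Geiger and Heckerman (1994). Our contribution is the reduction of the argument to one identity.

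Let $U=\{x_1,\ldots,x_n\}$ be a domain of discrete or continuous variables. Densities are taken with respect to counting or Lebesgue measure, so that integrals include sums. A marginal density is the integral of the joint density. All densities are nonnegative, so by Tonelli's theorem we may integrate them in any order (with $0\cdot\infty=0$). Priors are proper. We omit the background information $\xi$, on which everything is conditioned.

A {\em network structure} $B_s$ is a directed acyclic graph on $U$. We write $\Pi_i$ for the parents of $x_i$, and call $\Pi_i\cup\{x_i\}$ the {\em family} of $x_i$. An {\em ordering} of $B_s$ lists parents before their children. The structure {\em represents} a density if, along such an ordering, each variable is independent of its predecessors given its parents. Two structures are {\em equivalent} if they represent the same densities. A structure is {\em complete} if every predecessor of a variable is one of its parents. Such a structure represents every density, so any two complete structures are equivalent.

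\section{A Bayesian Model for the Database} \label{sec:model}

We regard a database $D$ of $m$ cases as a table, with a row for each case and a column for each variable. The entries for $x_i$ and $\Pi_i$ in row $l$ are $x_{il}$ and $\Pi_{il}$. The rows above row $l$ form $D_l$, and the columns for $X\subseteq U$ form $D^X$. The empty table $D^{\emptyset}$ has density 1.

The rows are sampled from a distribution with unknown parameters $\Theta_U$, and $B_s^h$ is the hypothesis that $B_s$ encodes this distribution. Under that hypothesis, the distribution is described by $\Theta_{B_s}=(\Theta_1,\ldots,\Theta_n)$, where $\Theta_i=\Theta(x_i,\Pi_i)$ governs $x_i$ given its parents. The score to be computed is
\[
p(D,B_s^h)=p(B_s^h)\int p(\Theta_{B_s},D\mid B_s^h)\,d\Theta_{B_s}.
\]
We adopt the six assumptions of Heckerman and Geiger (1995), with their names and numbers. The first describes the sampling.

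\begin{assumption}[Random Sample] \label{ass:rs}
If $B_s$ has ordering $(x_1,\ldots,x_n)$, then for all $i$ and $l$,
\[
p(x_{il}\mid x_{1l},\ldots,x_{(i-1)l},D_l,\Theta_{B_s},B_s^h)
 = f(\Theta(x_i,\Pi_i),x_{il},\Pi_{il}).
\]
\end{assumption}

\noindent
Thus $f$ is a density in $x_{il}$, such as a row of a probability table or a normal regression density. As in the original, it depends on the structure only through $x_i$ and $\Pi_i$.\footnote{Geiger and Heckerman (2002) list this point separately, as likelihood modularity. The 1995 theorem names only Assumptions 2 through 6, but Assumption 1 is in force there and is invoked in the proof.}

\section{Assumptions about the Priors} \label{sec:priors}

The next two assumptions let us exchange one complete structure for another. Call $B_s$ {\em possible} if $p(B_s^h)>0$.

\begin{assumption}[Likelihood Equivalence] \label{ass:le}
If $B_{s1}$ and $B_{s2}$ are possible and equivalent, then $p(\Theta_U\mid B_{s1}^h)=p(\Theta_U\mid B_{s2}^h)$.
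\end{assumption}

\begin{assumption}[Structure Possibility] \label{ass:sp}
Every complete structure is possible.
\end{assumption}

\noindent
In particular, for each $X\subseteq U$, the density
\[
p(D^X\mid B_{sc}^h)=\int p(D^X\mid\Theta_U)\,p(\Theta_U\mid B_{sc}^h)\,d\Theta_U
\]
is the same for all complete structures $B_{sc}$. Two further assumptions give each variable a prior of its own, which is determined by its parent set.

\begin{assumption}[Global Parameter Independence] \label{ass:pi}
Each possible structure satisfies $p(\Theta_{B_s}\mid B_s^h)=\prod_{i=1}^n p(\Theta_i\mid B_s^h)$.
\end{assumption}

\begin{assumption}[Parameter Modularity] \label{ass:pm}
The density $p(\Theta(x_i,\Pi_i)\mid B_s^h)$ is the same for all possible structures $B_s$ in which $x_i$ has parents $\Pi_i$.
\end{assumption}

To see how the assumptions work together, take the domain $\{x,y\}$ and the structure with no arc. We can generate column $x$ by drawing its parameters and then its $m$ entries. Under $x\rightarrow y$, the column is generated in exactly the same way, so its density is $p(D^x\mid B_{sc}^h)$. Column $y$ is generated independently, exactly as under $y\rightarrow x$. The table therefore has density $p(D^x\mid B_{sc}^h)\,p(D^y\mid B_{sc}^h)$. The general proof is this argument with the parent columns held fixed.

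\section{The General Metric for Complete Data} \label{sec:be}

\begin{assumption}[Complete Data] \label{ass:cd}
Every entry of $D$ is observed.
\end{assumption}

\begin{theorem}[Be Metric; Heckerman and Geiger, 1995] \label{thm:be}
Let $B_s$ be any structure for $U$, and let $B_{sc}$ be any complete one. Under Assumptions~\ref{ass:rs} through \ref{ass:cd},
\begin{equation} \label{eq:be}
p(D,B_s^h)=p(B_s^h)\prod_{i=1}^n
 \frac{p(D^{\Pi_i,x_i}\mid B_{sc}^h)}{p(D^{\Pi_i}\mid B_{sc}^h)}
\end{equation}
for every database $D$. If a denominator is zero or infinite, the equation holds with the denominators cleared.
\end{theorem}

\noindent {\bf Proof:}
We may take $B_s$ to be possible, for otherwise both sides vanish. Number the variables along an ordering of $B_s$. By Assumptions~\ref{ass:rs}, \ref{ass:pi}, and \ref{ass:cd},
\[
p(\Theta_{B_s},D\mid B_s^h)=\prod_{i=1}^n
 \Big[\,p(\Theta_i\mid B_s^h)\prod_{l=1}^m f(\Theta_i,x_{il},\Pi_{il})\Big].
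\]
With the earlier columns fixed, bracket $i$ is a density for the pair $(\Theta_i,D^{x_i})$. Let $k_i$ be its integral over $\Theta_i$. Integrating out pairs $n,n-1,\ldots,i+1$ in turn deletes their brackets. Each remaining $\Theta_j$ occurs only in its own bracket, so
\begin{equation} \label{eq:columns}
p(D^{x_1,\ldots,x_i}\mid B_s^h)=k_1\cdots k_i, \qquad i=0,\ldots,n.
\end{equation}
That is, appending column $x_i$ to its predecessors multiplies their density by $k_i$.

Apply this fact to a complete structure whose ordering begins with $\Pi_i$ and then $x_i$. That structure is possible (Assumption~\ref{ass:sp}), has the same bracket for $x_i$ as $B_s$ does (Assumptions~\ref{ass:rs} and \ref{ass:pm}), and gives the data the same densities as $B_{sc}$ does (Assumption~\ref{ass:le}). Hence
\[
p(D^{\Pi_i,x_i}\mid B_{sc}^h)=k_i\;p(D^{\Pi_i}\mid B_{sc}^h).
\]
Multiply these $n$ equations. Because $k_1\cdots k_n=p(D\mid B_s^h)$ by Equation~\ref{eq:columns}, the theorem follows. \qed

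\section{Special-Case Metrics} \label{sec:special}

A choice of prior is needed only to evaluate the terms of Equation~\ref{eq:be}. We quote the two standard evaluations; our proofs do not use them. In both, every term is positive and finite, so there is never a need to clear denominators.

\subsection{The BDe Metric}

Let $U$ have finitely many states, and let $\Theta_U$ be Dirichlet under $B_{sc}^h$, with positive parameters that sum to $N'$. For a state $j$ of $X$, let $N'_j$ be the sum of the parameters of those states of $U$ that agree with $j$, and let $N_j$ count the rows with $X=j$. Then (Heckerman and Geiger, 1995, Section 5.1)
\[
p(D^X\mid B_{sc}^h)=\frac{\Gamma(N')}{\Gamma(N'+m)}
 \prod_j\frac{\Gamma(N'_j+N_j)}{\Gamma(N'_j)}.
\]
With these terms, Equation~\ref{eq:be} is the BDe metric.

\subsection{The BGe Metric}

Let the rows be normal with mean $\mu$ and precision matrix $W$. Under $B_{sc}^h$, let $W$ have density proportional to $|W|^{(\alpha-n-1)/2}e^{-\mathrm{tr}(T_0W)/2}$, where $\alpha>n-1$ and $T_0$ is positive definite. Given $W$, let $\mu$ be normal with mean $\mu_0$ and precision $\nu W$, where $\nu>0$. With sample mean $\bar{x}$ and scatter matrix $S_m$, put
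\[
T_m=T_0+S_m+\frac{\nu m}{\nu+m}(\mu_0-\bar{x})(\mu_0-\bar{x})'.
\]
Write $d=|X|$ and $a=\alpha-n+d$, and let $T^X$ be the submatrix of $T$ indexed by $X$. Then (Kuipers et al., 2014)
\[
p(D^X\mid B_{sc}^h)=\pi^{-dm/2}\Big(\frac{\nu}{\nu+m}\Big)^{d/2}
 \frac{|T_0^X|^{a/2}}{|T_m^X|^{(a+m)/2}}
 \prod_{j=1}^d\frac{\Gamma((a+m+1-j)/2)}{\Gamma((a+1-j)/2)}.
\]
With these terms, Equation~\ref{eq:be} is the BGe metric.

\section{Consistency with Likelihood Equivalence} \label{sec:consis}

The proof of Theorem~\ref{thm:be} applies Assumption~\ref{ass:le} only to complete structures. One may therefore ask whether the metric also treats equivalent incomplete structures alike. Heckerman and Geiger (1995, Theorem 14) show that it does. They use Chickering's (1995) theorem on arc reversals, which in turn uses the graphical characterization of equivalence by Verma and Pearl (1990). Here we argue directly from the definition of equivalence.

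Call a member of $S\subseteq U$ a {\em head} of $S$ if all other members of $S$ are among its parents. Only the last member of $S$ in an ordering can be a head, so there is at most one. The number of heads, as a function of $S$, is the characteristic imset of Hemmecke et al.\ (2010, Theorem 3.2), and we borrow their way of counting it. That it agrees for equivalent structures is known, through Studen\'y (2005, Corollary 7.1). We prove this agreement with parity distributions, a familiar source of examples in the study of conditional independence.

A variable with only one state can be deleted without affecting equivalence or the metric, so we suppose there is no such variable.

\begin{lemma} \label{lem:head}
For each nonempty $S\subseteq U$, there is a density $q_S$ that is represented by exactly those structures in which $S$ has a head.
\end{lemma}

\noindent {\bf Proof:}
For each $x_j$, choose a density $r_j$ and a function $s_j$ of $x_j$ that takes the values $+1$ and $-1$ with probability $1/2$ each under $r_j$. (A fair coin on two states, or a standard normal variable and its sign, will do.) Put
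\[
q_S=\Big(1+\frac12\prod_{x_j\in S}s_j\Big)\prod_{j=1}^n r_j .
\]
Fix a structure and an ordering of it, and let $x_i$ be the last member of $S$. Integrating out $x_i$ removes the product of signs. Consequently, the variables before $x_i$ are independent with densities $r_j$. Each variable after $x_i$ occurs only in its own factor $r_j$, and so it too is independent of its predecessors. Thus the structure represents $q_S$ if and only if $x_i$ is independent of its predecessors given $\Pi_i$.

Given its predecessors, $x_i$ has density $r_i\,(1+\frac12\prod_{x_j\in S}s_j)$. If $x_i$ is a head of $S$, this density involves only $x_i$ and $\Pi_i$, and the independence holds. If not, some member of $S\setminus\{x_i\}$ lies outside $\Pi_i$. Averaging over its sign shows that $s_i$ has mean 0 given $\Pi_i$, whereas $s_i$ has mean $\pm\frac12$ given all its predecessors. The independence then fails. \qed

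\begin{theorem}[Likelihood Equivalence; Heckerman and Geiger, 1995]
If $B_{s1}$ and $B_{s2}$ are equivalent, then the product in Equation~\ref{eq:be} has the same value for both, for every database at which the denominators are positive and finite.
\end{theorem}

\noindent {\bf Proof:}
Let $L_1$ list the families of $B_{s1}$ and the parent sets of $B_{s2}$, with repetitions. Let $L_2$ list the families of $B_{s2}$ and the parent sets of $B_{s1}$. By cross-multiplication, it suffices to show that each set occurs equally often in the two lists.

In any structure, $S$ lies in the family of $x_i$ but not in $\Pi_i$ exactly when $x_i$ is a head of $S$. So the number of families containing $S$, less the number of parent sets containing $S$, is the number of heads of $S$. This number is zero when $S$ is empty, and otherwise is the same in $B_{s1}$ and $B_{s2}$ by Lemma~\ref{lem:head}. Hence every $S$ is contained in equally many entries of $L_1$ and of $L_2$. If some set occurred with different multiplicities in the two lists, a largest such set would violate this conclusion. \qed

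\section*{References}

\begin{description}

\item Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In {\em Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence}. arXiv:1302.4938.

\item Cooper, G. F. and Herskovits, E. (1992). A Bayesian method for the induction of probabilistic networks from data. {\em Machine Learning}, 9:309--347.

\item Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. {\em Annals of Statistics}, 21:1272--1317.

\item Geiger, D. and Heckerman, D. (1994). Learning Gaussian networks. In {\em Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence}. arXiv:1302.6808.

\item Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. {\em Annals of Statistics}, 30:1412--1440. Corrected version, arXiv:2105.03248.

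\item Grzegorczyk, M. (2026). A robust BGe score for Gaussian Bayesian network structure learning via scale mixtures. arXiv:2611.37633.

\item Heckerman, D. and Geiger, D. (1995). Learning Bayesian networks: A unification for discrete and Gaussian domains. In {\em Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence}. We cite the 2021 revision, arXiv:1302.4957.

\item Hemmecke, R., Lindner, S., and Studen\'y, M. (2010). Learning restricted Bayesian network structures. arXiv:1011.6664.

\item Koller, D. and Friedman, N. (2009). {\em Probabilistic Graphical Models: Principles and Techniques}. MIT Press.

\item Kuipers, J., Moffa, G., and Heckerman, D. (2014). Addendum on the scoring of Gaussian directed acyclic graphical models. {\em Annals of Statistics}, 42:1689--1691. arXiv:1402.6863.

\item Spiegelhalter, D. J. and Lauritzen, S. L. (1990). Sequential updating of conditional probabilities on directed graphical structures. {\em Networks}, 20:579--605.

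\item Studen\'y, M. (2005). {\em Probabilistic Conditional Independence Structures}. Springer.

\item Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In {\em Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence}.

\end{description}

\end{document}
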